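\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\npmatrix}[1]{\begin{pmatrix} #1 \end{pmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\spr}{\mathrm{st}_+}

\begin{document}

\begin{frontmatter}

\title{\bf A Short Proof of the Perturbation Theorem for SNT-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The SNT-rank of a symmetric nonnegative matrix $A$ is the least order of $C$ in
a factorization $A=BCB^T$ with $B$ and $C=C^T$ nonnegative. Let $A$ be
irreducible with Perron eigenvector $u$. Kokol Bukov\v{s}ek and \v{S}migoc
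proved that for $\alpha\geq 0$ the SNT-rank of $A+\alpha uu^T$ is at most that
of $A$, and that it equals the rank once $\alpha$ is large. This note proves
their theorem without spectral theory, by forming $B$ directly from the columns
of $A$. The proof gives an explicit threshold for $\alpha$, does not need
irreducibility, and applies to every vector $u=Ax$ with $x$ positive. The note
ends with a direct proof of their criterion for when $\alpha$ can be decreased.
\end{abstract}

\end{frontmatter}

\section{Introduction and Notation}

A nonnegative matrix of low rank need not have a small factorization with
nonnegative factors. For symmetric matrices, Kokol Bukov\v{s}ek and \v{S}migoc
\cite{KBS} showed that a suitable perturbation of rank one closes this gap. Our
purpose is to deduce their theorem from the fact that a nonzero vector can be
extended to a basis using vectors from any spanning set.

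Our notation follows \cite{KBS}. We write $\R_+^{n\times m}$ for the nonnegative
$n\times m$ matrices, and
$$\mc S_n^+=\{A\in\R_+^{n\times n};\ A=A^T\}.$$
Nonnegativity and positivity are always meant entry-wise. The $j$-th column of
$A$ is $c_j(A)$, its column space is $\col(A)$, and its rank is $\rk(A)$. The
vector of all ones is $e$, and $\circ$ is the entry-wise product. The
$1\times 1$ zero matrix is not counted as irreducible, so an irreducible
nonnegative matrix has a positive Perron eigenvalue and a positive Perron
eigenvector.

\subsection{Trifactorizations and SNT-rank}

The following notions were introduced in \cite{KBS}.

\begin{definition}
An \emph{SN-Trifactorization of size $k$} of $A\in\mc S_n^+$ is an expression
$A=BCB^T$ with $B\in\R_+^{n\times k}$ and $C\in\mc S_k^+$. The least possible
size is the \emph{SNT-rank} $\spr(A)$. We set
$$\mc E_n=\{A\in\mc S_n^+;\ \spr(A)=\rk(A)\}.$$
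\end{definition}

Later work treats the SNT-rank of zero patterns \cite{KBSpattern,KBOS}, and of
Kronecker products and Euclidean distance matrices \cite{CC}.

\subsection{Perturbations of Rank One}\label{sec:earlier}

Let $A\in\mc S_n^+$ be irreducible, with normalized Perron eigenvector $u$.
Theorem~3.1 of \cite{KBS} states that $\spr(A+\alpha uu^T)\leq\spr(A)$ for every
$\alpha\geq0$, and that $A+\alpha uu^T\in\mc E_n$ for all sufficiently large
$\alpha$. Perturbations of this kind had been studied for the completely
positive rank by Bomze, Dickinson and Still \cite{BDS}.

The only earlier proof that we know of is the original one. It obtains the
inequality from a congruence by $I+\beta uu^T$. For the second assertion it
diagonalizes $A$, stretches the Perron eigenvector, and applies an orthogonal
matrix with a positive first column. The stretch is taken large enough to make
the outer factor positive, and then $\alpha$ is taken large enough to make the
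middle factor positive.

In the proof below both assertions come from one identity, in which the outer
factor stays fixed. For the second assertion this factor is obtained by scaling
the columns of $A$ and adding some of them together, so it is nonnegative from
the start. The diagonalization, the orthogonal matrix and the stretching
parameter are no longer needed.

Related ideas occur in the nonsymmetric theory. Viewing a nonnegative factor as
a cone in the column space goes back at least to Cohen and Rothblum \cite{CR}.
Gillis and Kumar \cite[Theorem~1]{GK} arrange for the columns of one factor to
sum to zero, and then make the other factor nonnegative by adding multiples of
$e$ to its columns. We use a similar device, with columns that are nonnegative
and sum to $u$.

\subsection{Overview}

Section~\ref{sec:basic} recalls a little linear algebra.
Section~\ref{sec:perturbation} opens with the perturbation theorem and its
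proof, and goes on to examine the resulting threshold.
Section~\ref{sec:decrease} gives a direct proof of the other theorem of
\cite{KBS}, which concerns subtracting a multiple of $uu^T$. Two questions
close the note. None of the proofs relies on a result from \cite{KBS}.

\section{Basic Observations}\label{sec:basic}

A product $BCB^T$ has rank at most the number of columns of $B$. Hence
$\rk(A)\leq\spr(A)$, and $A\in\mc E_n$ as soon as $A$ has an
SN-Trifactorization of size $\rk(A)$. We also need two standard facts in which
signs play no role.

\begin{lemma}\label{lem:basic}
Let $A$ be a real symmetric matrix.
\begin{enumerate}
\item If the columns of $B$ form a basis of $\col(A)$, then $A=BCB^T$ for a
unique matrix $C$, and $C$ is symmetric.
\item If $A=BCB^T$ and $u=Bq$, then for every real $\alpha$
\begin{equation}\label{eq:key}
A+\alpha uu^T=B(C+\alpha qq^T)B^T.
\end{equation}
\end{enumerate}
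\end{lemma}

\begin{proof}
For the first item, let $L$ be a left inverse of $B$. Then $BLA=A$, and
transposing gives $AL^TB^T=A$. Thus $A=B(LAL^T)B^T$, while $A=BCB^T$ forces
$C=LAL^T$. The second item follows by expanding the right-hand side.
\end{proof}

\section{Perturbations that bring SNT-rank down to rank}\label{sec:perturbation}

If $A$ is irreducible with Perron eigenvalue $\lambda_1$ and Perron eigenvector
$u$, then $u=Ax$ for the positive vector $x=u/\lambda_1$. The next statement
therefore contains \cite[Theorem~3.1]{KBS}.

\begin{theorem}\label{thm:main}
Let $A\in\mc S_n^+$ be nonzero, let $x\in\R^n$ be positive, and put $u=Ax$.
Then:
\begin{enumerate}
\item $\spr(A+\alpha uu^T)\leq\spr(A)$ for every $\alpha\geq0$.
\item There is $\alpha_0\geq0$ such that $A+\alpha uu^T\in\mc E_n$ for every
$\alpha\geq\alpha_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an SN-Trifactorization $A=BCB^T$ of least size. The vector $q=CB^Tx$ is
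nonnegative and $Bq=u$, so \eqref{eq:key} proves the first item.

For the second item, let $r=\rk(A)$. The vectors $v_j=x_jc_j(A)$ are
nonnegative, span $\col(A)$, and sum to $u\neq0$. Extend $u$ to a basis of
$\col(A)$ by $r-1$ of them, say $v_1,\ldots,v_{r-1}$, and now let
\begin{equation}\label{eq:B}
B=\npmatrix{v_1 & \cdots & v_{r-1} & \ v_r+\cdots+v_n}\in\R_+^{n\times r}.
\end{equation}
Since $Be=u$, the columns of $B$ also form a basis of $\col(A)$. By
Lemma~\ref{lem:basic} we have $A=BCB^T$ with $C$ real and symmetric, and
$$A+\alpha uu^T=B(C+\alpha ee^T)B^T.$$
For $\alpha\geq\alpha_0:=\max\{0,-\min_{i,j}C_{ij}\}$ this is an
SN-Trifactorization of size $r$. Finally, $A+\alpha uu^T=A(I+\alpha xu^T)$ has
rank $r$, because $\det(I+\alpha xu^T)=1+\alpha u^Tx>0$.
\end{proof}

The rest of this section comments on the construction and is not needed for the
theorem.

The threshold $\alpha_0$ is found by inverting one $r\times r$ matrix. Write
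\eqref{eq:B} as $B=AN$, where the $j$-th row of $N\in\R_+^{n\times r}$ has the
single nonzero entry $x_j$, placed in the column that receives $v_j$. From
$B=AN=BCB^TN$ we get $CB^TN=I$, that is,
$$C=(N^TAN)^{-1}.$$
The resulting expression for $A$ is an instance of Wedderburn's rank reduction
formula, see \cite{CFG}. In particular, $B$, $C$ and $\alpha_0$ are rational
whenever $A$ and $x$ are.

The argument in \cite{KBS} produces positive factors, and these are available
here too. If $u$ is positive, replace $B$ by
$(B+ue^T)/(r+1)=B(I+ee^T)/(r+1)$. Its columns are positive, form a basis of
$\col(A)$, and sum to $u$. The corresponding middle factor is positive for large
$\alpha$.

\begin{example}\label{ex:four}
Consider the matrix
$$A=\npmatrix{0&2&1&1\\2&0&1&1\\1&1&0&2\\1&1&2&0}$$
from \cite[Example~3.1]{KBS}, which has rank $3$ and SNT-rank $4$. Its
normalized Perron eigenvector is $u=e/2$, and we take $x=e/8$. The columns
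$v_1$, $v_3$ and $v_2+v_4$ give $A=BCB^T$ with
$$B=\frac18\npmatrix{0&1&3\\2&1&1\\1&0&3\\1&2&1}
\quad\text{and}\quad
C=\npmatrix{-36&28&12\\28&-36&12\\12&12&-4}.$$
Hence $A+\alpha uu^T\in\mc E_4$ for $\alpha\geq36$. This threshold is not
optimal: factors tailored to this matrix reach $\alpha\approx 8.71$ in
\cite{KBS}.
\end{example}

The loss in Example~\ref{ex:four} is due only to the choice of basis. The next
result is the counterpart of the description by Perron similarities in
\cite[Proposition~3.1]{KBS}.

\begin{proposition}\label{prop:optimal}
Let $A$, $x$ and $u$ be as in Theorem~\ref{thm:main}, and let $\alpha\geq0$.
Then $A+\alpha uu^T\in\mc E_n$ if and only if $A=BCB^T$, where the columns of
$B$ form a nonnegative basis of $\col(A)$ with sum $u$, and every entry of $C$
is at least $-\alpha$.
\end{proposition}

\begin{proof}
Sufficiency follows as in the proof of Theorem~\ref{thm:main}. Conversely, let
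$A+\alpha uu^T=B'C'B'^T$ be an SN-Trifactorization of size $r=\rk(A)$. This
matrix equals $A(I+\alpha xu^T)$, so its column space is $\col(A)$. Hence the
columns of $B'$ form a basis of $\col(A)$, and $C'$ is invertible. As $B'$ has no
zero column and $C'$ has no zero row, the vector
$$q=\frac{C'B'^Tx}{1+\alpha u^Tx}$$
is positive. It satisfies $B'q=u$. Let $D$ be the diagonal matrix with $De=q$,
and put $B=B'D$, so that $Be=u$. Lemma~\ref{lem:basic} gives $A=BCB^T$ and, by
uniqueness, $C+\alpha ee^T=D^{-1}C'D^{-1}\geq0$.
\end{proof}

\section{Decreasing the Perturbation}\label{sec:decrease}

In \cite{KBS}, a matrix $A\in\mc E_n$ with Perron eigenvector $u$ is said to
belong to $\partial\mc E_n$ if no matrix $A-\alpha uu^T$ with $\alpha>0$ lies in
$\mc E_n$. The criterion below is \cite[Theorem~3.2]{KBS}. We keep the strategy
used there, which is to move the factors until both are positive. Such
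first-order motions were studied for nonsymmetric factorizations by Krone and
Kubjas \cite{KK}. Instead of vectorizing the inequalities and quoting Gordan's
theorem, we apply the usual nearest point proof of that theorem to the matrices
themselves.

\begin{theorem}\label{thm:decrease}
Let $A=BCB^T$ be an SN-Trifactorization of size $r=\rk(A)\geq1$. Suppose that
$(0,0)$ is the only pair $(X,W)\in\R_+^{n\times r}\times\mc S_r^+$ with
$$X\circ B=0,\qquad W\circ C=0,\qquad B^TX=WC.$$
Then $A$ is positive and $A\notin\partial\mc E_n$.
\end{theorem}

\begin{proof}
We first show that $B$ and $C$ can be replaced by positive matrices. Suppose
that one of them has a zero entry. Let $\mc K$ be the set of pairs
$(X,W)\in\R_+^{n\times r}\times\mc S_r^+$ with $X\circ B=0$ and $W\circ C=0$
whose entries have total sum $1$. The matrices $B^TX-WC$ with $(X,W)\in\mc K$
form a nonempty compact convex set, which does not contain $0$. Let $Y$ be its
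element of least Frobenius norm. In the trace inner product, every
$(X,W)\in\mc K$ satisfies
$$\langle BY,X\rangle-\langle YC,W\rangle
=\langle Y,B^TX-WC\rangle\geq\langle Y,Y\rangle>0.$$
Taking the pairs $(E_{ij},0)$ and $(0,\frac12(E_{ij}+E_{ji}))$, where $E_{ij}$
denotes a matrix unit, we obtain
$$(BY)_{ij}>0\ \text{ if }B_{ij}=0,\qquad
-(YC+CY^T)_{ij}>0\ \text{ if }C_{ij}=0.$$
These are the derivatives at $t=0$ of the corresponding entries of
$$B(t)=B\exp(tY)\quad\text{and}\quad C(t)=\exp(-tY)\,C\,\exp(-tY)^T.$$
Thus $B(t)$ and $C(t)$ are positive for small $t>0$, and $A=B(t)C(t)B(t)^T$.

We may now assume that $B$ and $C$ are positive, and hence so is $A$. Both
factors have rank $r$, and the Perron eigenvector $u$ lies in $\col(A)$, so
$u=Bq$ for some $q$. For small $\alpha>0$ the matrix $C-\alpha qq^T$ is still
positive and invertible. By \eqref{eq:key}, $A-\alpha uu^T\in\mc E_n$.
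\end{proof}

\section{Conclusion and open questions}

In a basis of $\col(A)$ whose vectors sum to $u$, adding $\alpha uu^T$ to $A$
adds $\alpha$ to every entry of the middle factor. The perturbation theorem
holds because the columns of $A$ supply a nonnegative basis of this kind. We
have not addressed the following questions about the best choice of basis.

\begin{enumerate}
\item Can the least $\alpha$ in Proposition~\ref{prop:optimal} be computed
efficiently when $\rk(A)=3$? What is its value for the matrix in
Example~\ref{ex:four}?
\item The basis \eqref{eq:B} arises by splitting $v_1,\ldots,v_n$ into $r$
groups and summing each group. For which $A$ and $x$ does some such splitting
attain the least $\alpha$?
\end{enumerate}

\end{document}
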